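# The Cost of Learning under Cross-Talk: Iterated-Logarithm Regret for E-Processes on Stratified Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Anytime-valid tests for stratified $2\times2$ tables must learn the alternative as they go, and existing constructions lose a multiple of $\log n$ in expected log-evidence by doing so. We ask how much of this loss is unavoidable when strata may share information (*cross-talk*), although validity may not depend on their being related. The answer is determined by the eigenvalues of one matrix. The best test martingale loses half their sum times $\log n$. The best e-process loses $\frac d2\log n+\lambda\log\log n$, where $d$ is the multiplicity of the eigenvalue $1$ and $\lambda$ is the next eigenvalue. We prove matching upper and lower bounds for all these constants. For the effect in one stratum, and for the minimum effect over strata, cross-talk on odds ratios or control rates gives $d=0$, so the logarithmic term disappears. With $K$ identical strata, the cost of learning in the test for the minimum effect is $\frac1K\log\log n$.

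## 1 INTRODUCTION

Turner and Grünwald (2023a) construct anytime-valid tests for stratified count data by multiplying e-variables, each tuned to an estimate of the alternative. They introduce *cross-talk*: the estimate for one stratum may use data from the others. This helps if the strata share an odds ratio or a control rate, and it leaves the tests valid if they do not. Their Theorem 2.1 bounds the price of estimation by a logarithm of the sample size. They expect cross-talk to reduce the constant in this bound, and leave its value open.

We find the best such constant, but our main question is whether the price has to be logarithmic at all. It does for products of e-variables. For general e-processes it need not: we show that cross-talk can reduce it to an *iterated* logarithm, at every alternative in a family of positive dimension. The reason is that a null hypothesis about one stratum leaves the other strata unspecified. Each point of the null therefore comes with parameter values for those strata, and these tell us which alternative to bet on against that point. Section 2 treats null hypotheses about one or several strata, and Section 3 treats the minimum effect.

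**E-Processes.** An *e-variable* for a null hypothesis $\mathcal H$ is a nonnegative statistic with expectation at most $1$ under each member of $\mathcal H$. An *e-process* is a nonnegative process $F$ such that $F_\tau$ is an e-variable for every bounded stopping time $\tau$ of the full data. It reaches $1/\alpha$ with null probability at most $\alpha$. By a *test martingale* we mean a running product of e-variables, each chosen on the basis of the past, so supermartingales are included. Test martingales are e-processes, and both classes are closed under countable mixtures.

**Setting.** There are $K$ strata and two groups $a,b$. A block from stratum $k$ consists of two independent Bernoulli outcomes with means $\theta_k=(\theta_{a,k},\theta_{b,k})$. We write $\theta=(\theta_1,\dots,\theta_K)$, $p_\theta$ for the likelihood of the data so far, and $D$ for Kullback–Leibler divergence. Our constructions are valid whenever the stratum of each block is chosen from the past, by any rule. We measure performance when strata arrive cyclically, and write $F_n$ for the value of a process after $n$ rounds of $K$ blocks. Our lower bounds need validity only for this cyclic order.

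Fix $\delta\in(-1,1)$. Let $\Theta_0\subset[0,1]^2$ be defined by $\vartheta_b-\vartheta_a=\delta$, or by $\le\delta$, or by $\ge\delta$. For $\vartheta\in(0,1)^2\setminus\Theta_0$, let $\vartheta^\circ$ minimize $D(\vartheta\|\cdot)$ over $\Theta_0$. The one-block likelihood ratio $S_\vartheta=p_\vartheta/p_{\vartheta^\circ}$ is an e-variable for $\Theta_0$ (Turner and Grünwald, 2023b). It is growth-rate optimal (GRO; Grünwald et al., 2024), with growth rate
$$g(\vartheta):=D(\vartheta\|\vartheta^\circ)=\max_S\mathbf E_\vartheta\log S .$$
For a nonempty set $A$ of strata, let
$$\mathcal H_A=\{\eta\in[0,1]^{2K}:\eta_k\in\Theta_0\text{ for all }k\in A\}.$$
The choice $A=\{1,\dots,K\}$ gives the global null, and $A=\{k\}$ gives the null used for the effect in stratum $k$. The *regret* of $F$ is
$$\mathrm{Reg}_n(F,\theta)=n\sum_{k\in A}g(\theta_k)-\mathbf E_\theta\log F_n .$$
It is nonnegative, and it is zero for the product of the $S_{\theta_k}$, which requires knowing $\theta$.

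**Related Work.** The closest results are those of Hao and Grünwald (2024) for exponential families. They compare specific constructions and find that universal inference (Wasserman et al., 2020) and products of GRO e-variables fall behind conditional fixed-$n$ e-variables by multiples of $\log n$, with trace-type constants. We optimize over all e-processes and find a gap of order $\log\log n$. The recent e-processes for contingency tables of Wang et al. (2026) are products of e-variables. Degenne and Serré (2026) study optimal linear growth rates, which do not distinguish the procedures considered here.

That e-processes can outperform all test martingales is known from exchangeability testing (Ramdas et al., 2022). A cost of $\frac12\log n$ per dimension goes back to Rissanen (1984), and differences of dimensions govern repeated likelihood ratio tests at a given threshold (Lalley, 1983). Agrawal and Ramdas (2026) obtain $\log\log n$ betting regret on paths typical of the null, whereas our regret is measured under fixed alternatives.

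We use two established devices: infima of martingales indexed by the null (Ramdas et al., 2020), and priors spread over all scales (Robbins, 1970). Our iterated-logarithm lower bound uses a change of measure over separated time scales, in the tradition of Farrell (1964); see also Duchi and Haque (2024).

## 2 OPTIMAL REGRET UNDER CROSS-TALK

**Cross-talk models.** We describe a form of cross-talk by a smooth embedded submanifold $\mathcal M\subset(0,1)^{2K}$ of alternatives on which we want small regret. Validity is always required on all of $\mathcal H_A$. Our examples are:

- NONE: no restriction.
- ODDS: a common odds ratio.
- CONTROL: a common control rate $\theta_{a,k}$.
- EQUAL: $\theta_1=\dots=\theta_K$.

The first three are the scenarios of Turner and Grünwald (2023a).

**The eigenvalues.** For one stratum with $\vartheta\notin\Theta_0$, and for $x\in\{a,b\}$, put
$$v_x=\vartheta_x(1-\vartheta_x),\qquad z_x=\frac1{\vartheta^\circ_x(1-\vartheta^\circ_x)},\qquad \beta=\sum_x z_x^2\big(v_x+(\vartheta_x-\vartheta_x^\circ)^2\big).$$
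Let $V=\mathrm{diag}(v_a,v_b)$. The Fisher information is $V^{-1}$, and we check in the appendix that
$$\nabla^2g=V^{-1}-zz^\top/\beta. \tag{1}$$
Relative to $V^{-1}$, this matrix has eigenvalue $1$ on $\{h:z^\top h=0\}$, and eigenvalue $\rho:=1-z^\top Vz/\beta\in(0,1)$ in the direction $Vz$.

On the tangent space of $\mathcal M$ at $\theta$, define
$$I(h)=\sum_{k=1}^K h_k^\top V_k^{-1}h_k,\qquad G(h)=\sum_{k\in A}h_k^\top\nabla^2g(\theta_k)h_k .$$
The form $I$ measures how quickly the data reveal an error $h$ in the alternative, and $G$ measures how much growth that error costs. The eigenvalues of $G$ relative to $I$ lie in $[0,1]$. We write

- $\Lambda$ for their sum,
- $d$ for the multiplicity of the eigenvalue $1$,
- $\lambda$ for the largest eigenvalue below $1$.

We call $\theta\in\mathcal M$ *regular* if $\theta_k\notin\Theta_0$ for all $k\in A$, and $d$ is constant near $\theta$ and smaller than $\dim\mathcal M$. In the four examples the first condition suffices. "Almost every" refers to volume on $\mathcal M$.

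**Cross-talk through estimates.** We first determine what products of e-variables can achieve.

**Theorem 2.1.** *(a) There is a test martingale for $\mathcal H_A$ such that, at every regular $\theta$,*
$$\mathrm{Reg}_n(F,\theta)\le(\Lambda/2+o(1))\log n .$$
*(b) Every test martingale for $\mathcal H_A$ satisfies $\limsup_n\mathrm{Reg}_n(F,\theta)/\log n\ge\Lambda/2$ at almost every regular $\theta$.*

Thus $\Lambda/2$ is the best constant for a bound of the type proved by Turner and Grünwald (2023a). It is attained by plugging in maximum likelihood estimates within $\mathcal M$. Part (b) also applies to their averaging, pseudo-Bayesian and switching methods, since these are test martingales.

**Cross-talk through the null.** To do better, we let the prior on the alternative depend on the null point being tested. Let $\phi(\theta)\in\mathcal H_A$ be obtained by replacing $\theta_k$ with $\theta_k^\circ$ for $k\in A$. The eigenspace of the eigenvalue $1$ is the kernel of the derivative of $\phi$ on $\mathcal M$; see (S1) below.

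By the constant rank theorem, a regular point therefore has local coordinates $u=(s,t)\in\mathbb R^d\times\mathbb R^{d'}$ in which $\phi$ depends only on $t$, and $t\mapsto\phi(t)$ is an embedding. A *box* is a product $U=U_1\times U_2$ of closed balls in such coordinates, consisting of regular points. Let $q_t$ be the average of $p_{(s,t)}$ over $s\in U_1$. If $d=0$, then $q_t=p_t$.

For $\eta\in\mathcal H_A$, choose $t_\eta\in U_2$ minimizing $|\eta-\phi(t)|$, and let $\Delta_\eta$ be the minimum. Let $\nu(t,r)$ be the law of $t+r\xi$, where $\xi\in\mathbb R^{d'}$ has density proportional to $(1+|\xi|)^{-d'-1}$. With weights $c_j\propto1/(j\log^2j)$ summing to one, set
$$\pi_\eta=\tfrac13\nu(t_\eta,0)+\tfrac13\nu(t_\eta,\Delta_\eta)+\tfrac13\sum_{j\ge2}c_j\,\nu(t_\eta,2^{-j}),$$
$$F^U=\inf_{\eta\in\mathcal H_A}\frac{\int_{U_2}q_t\,\pi_\eta(dt)}{p_\eta}. \tag{2}$$
Under $\eta$ and any arrival rule, the ratio indexed by $\eta$ is a nonnegative supermartingale starting at most at $1$. Hence $F^U$ is an e-process. We cover the regular points by the interiors of countably many boxes and mix the resulting processes with positive weights.

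**Theorem 2.2.** *(a) The e-process just constructed satisfies, at every regular $\theta$,*
$$\mathrm{Reg}_n(F,\theta)\le\frac d2\log n+(\lambda+o(1))\log\log n .$$
*(b) Every e-process for $\mathcal H_A$ satisfies, at almost every regular $\theta$,*
$$\limsup_{n\to\infty}\frac{\mathrm{Reg}_n(F,\theta)-\frac d2\log n}{\log\log n}\ge\lambda .$$
*(c) There is a sequence of fixed-$n$ e-variables with regret at most $\frac d2\log n+O(1)$ at every regular $\theta$.*

A test martingale pays a logarithm for every direction in which a wrong estimate costs growth. An e-process pays a logarithm only for directions in which the alternative moves while its nearest null point stays put. All other directions together cost a single iterated logarithm, with the largest of their eigenvalues as coefficient. By (c), this last cost is due to optional stopping. Mixing over several cross-talk models adds $O(1)$ regret, so one process attains the bounds for all four examples.

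The constant $\lambda$ comes from a balance between two parts of $\pi_\eta$. Take $d=0$, and a null point $\phi(t)$ whose $t$ is displaced from the truth in the worst direction, with $nI/2=h$. The denominator in (2) gains about $(1-\lambda)h$. In the numerator, the point mass loses about $h$ and the mixture over scales loses about $\log\log n$. The net loss is about
$$\min\{h,\log\log n\}-(1-\lambda)h,$$
whose maximum is $\lambda\log\log n$. The remaining part of $\pi_\eta$ handles null points away from the image of $\phi$.

The qualifications in (b) are needed. Mixing in the GRO products for countably many alternatives gives bounded regret at those alternatives. Mixing the processes used for (c) along a sparse sequence of sample sizes makes the last term $o(\log\log n)$ along that sequence.

**The constants in the examples.** Let $K\ge2$. A tangent vector has eigenvalue $1$ exactly when $h_k=0$ for $k\notin A$ and $z_k^\top h_k=0$ for $k\in A$. A nonzero $h_k$ with $z_k^\top h_k=0$ has entries of opposite signs, so it changes both the odds ratio and the control rate. Consequently:

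- Under NONE, $d=|A|$.
- Under ODDS, CONTROL or EQUAL, $d=1$ for the global null and $d=0$ for every other $A$.

In particular, for every $\delta$, each of these forms of cross-talk removes the logarithmic cost of testing the effect in one stratum.

For $\delta=0$, put $\bar\theta_k=(\theta_{a,k}+\theta_{b,k})/2$. Then
$$\rho_k=\frac{(\theta_{b,k}-\theta_{a,k})^2}{4\bar\theta_k(1-\bar\theta_k)},$$
which is Pearson's mean square contingency for table $k$. Let $\omega_k=(v_{a,k}^{-1}+v_{b,k}^{-1})^{-1}$, and let $w_k=\omega_k/\sum_l\omega_l$ be the inverse-variance weight of stratum $k$ in the pooled log odds ratio.

The tangent space of ODDS is spanned by $K+1$ vectors. For each $k$ there is one equal to $(v_{a,k},v_{b,k})$ in stratum $k$ and zero elsewhere. The last has component $\omega_k(-1,1)$ in every stratum $k$. These vectors are orthogonal for both $I$ and $G$, which gives Table 1.

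| Null | Cross-talk | Best test martingale | Best e-process |
|---|---|---|---|
| stratum $k$ | NONE | $\frac12(1+\rho_k)\log n$ | $\frac12\log n+\rho_k\log\log n$ |
| stratum $k$ | ODDS | $\frac12(w_k+\rho_k)\log n$ | $\max\{w_k,\rho_k\}\log\log n$ |
| global | NONE | $\frac12(K+\sum_k\rho_k)\log n$ | $\frac K2\log n+(\max_k\rho_k)\log\log n$ |
| global | ODDS | $\frac12(1+\sum_k\rho_k)\log n$ | $\frac12\log n+(\max_k\rho_k)\log\log n$ |

*Table 1: Optimal regret for $\delta=0$, omitting lower-order terms.*

For instance, Turner and Grünwald (2023a) simulate three strata with odds ratio $2$ and control rates $0.2$, $0.25$ and $0.85$. For the third stratum, the best test martingale loses about $0.51\log n$ without cross-talk and $0.10\log n$ with it. The best e-process loses about $0.19\log\log n$.

## 3 EXTENSION TO THE MINIMUM EFFECT

Let $K\ge2$ and $\Theta_0=\{\vartheta_b-\vartheta_a\le\delta\}$. To show that the smallest risk difference exceeds $\delta$, one must reject
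$$\mathcal H_{\min}=\bigcup_k\mathcal H_{\{k\}}.$$
Turner and Grünwald (2023a) use the minimum of $K$ test martingales, one for each member of this union.

We consider alternatives with $\theta_k\notin\Theta_0$ for every $k$. Let $\mathrm{GRO}_n(\theta)$ be the supremum of $\mathbf E_\theta\log S$ over all e-variables $S$ for $\mathcal H_{\min}$ based on $n$ rounds. In this section, regret means $\mathrm{GRO}_n(\theta)-\mathbf E_\theta\log F_n$.

**Theorem 3.1.** *(a) Consider the points of $\mathcal M$ at which $g(\theta_k)$ has a unique minimizer $k$ and which are regular for $A=\{k\}$. At these points $\mathrm{GRO}_n(\theta)=ng(\theta_k)+O(1)$. Theorems 2.1 and 2.2 hold there for $\mathcal H_{\min}$, with the constants for $A=\{k\}$, when "test martingale" is read as "minimum of test martingales for $\mathcal H_{\{1\}},\dots,\mathcal H_{\{K\}}$".*

*(b) Under EQUAL, with common parameter $\vartheta$,*
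$$\mathrm{GRO}_n(\theta)=ng(\vartheta)-(\sigma\mu_K+o(1))\sqrt n,$$
*where $\sigma^2=\mathrm{Var}_\vartheta\log S_\vartheta$ and $\mu_K$ is the expected maximum of $K$ independent standard normals. One e-process for $\mathcal H_{\min}$ has regret at most $(1/K+o(1))\log\log n$ at every such $\vartheta$. Every e-process for $\mathcal H_{\min}$ has $\limsup_n\mathrm{Reg}_n/\log\log n\ge1/K$ at almost every such $\vartheta$.*

By (a), under ODDS or CONTROL every minimum of test martingales has at least logarithmic regret at almost all of these points, along a subsequence, however its estimates are chosen. Iterated-logarithm regret is attainable at all of them.

In (b), the $\sqrt n$ term is incurred even when the alternative is known. It arises because $K$ components of the null are equally close, as in symmetric multihypothesis testing (Dragalin et al., 2000). Learning the alternative adds only $\frac1K\log\log n$, whatever the values of $\vartheta$ and $\delta$.

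## 4 CONCLUSION AND FUTURE WORK

We have determined the cost of learning the alternative in stratified $2\times2$ tables, for test martingales and for general e-processes. Cross-talk through past estimates reduces the constant in front of $\log n$. Cross-talk through the null can remove that term, leaving an iterated logarithm with an explicit optimal constant.

These results are asymptotic. We have not optimized the lower-order terms, and (2) involves a minimization over the null, so its usefulness at the sample sizes of clinical studies remains to be investigated. Regret under outcome-dependent arrival of strata is also open.

## References

Agrawal, S. and Ramdas, A. (2026). Cover meets Robbins while betting on bounded data: $\ln n$ regret and almost sure $\ln\ln n$ regret. arXiv:2604.20172.

Degenne, R. and Serré, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

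Dragalin, V., Tartakovsky, A. and Veeravalli, V. (2000). Multihypothesis sequential probability ratio tests II. *IEEE Transactions on Information Theory*, 46.

Duchi, J. and Haque, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

Farrell, R. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35.

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *Journal of the Royal Statistical Society B*, 86.

Hao, Y. and Grünwald, P. (2024). E-values for exponential families: the general case. arXiv:2409.11134.

Lalley, S. (1983). Repeated likelihood ratio tests for curved exponential families. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 62.

Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.

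Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2022). Testing exchangeability: fork-convexity, supermartingales and e-processes. *International Journal of Approximate Reasoning*, 141.

Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Transactions on Information Theory*, 30.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41.

Turner, R. and Grünwald, P. (2023a). Safe sequential testing and effect estimation in stratified count data. *AISTATS*. arXiv:2302.11401.

Turner, R. and Grünwald, P. (2023b). Exact anytime-valid confidence intervals for contingency tables and beyond. *Statistics & Probability Letters*, 198.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y., Arnold, S., Giuffrida, F., Grünwald, P. and Dickhaus, T. (2026). E-values for contingency tables revisited. arXiv:2612.04056.

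Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *Proceedings of the National Academy of Sciences*, 117.

## S1 PROOFS

Throughout, $\ell=\ell_n=\log\log n$. Constants $C$ may depend on the box, a reference point and a small $\varepsilon>0$, but not on $n$, $\eta$ or the data. Constants implicit in $O(\varepsilon)$ do not depend on $\varepsilon$ either. Since mixing costs $O(1)$, it suffices to prove upper bounds at interior points of one box.

### S1.1 Local calculations

The point $\vartheta^\circ$ lies in the open square, on the line with risk difference $\delta$. Put $f(\vartheta,r)=D(\vartheta\|(r,r+\delta))$. At $r=\vartheta_a^\circ$, differentiation gives
$$f_r=0,\qquad f_{\vartheta\vartheta}=V^{-1},\qquad f_{\vartheta r}=-z,\qquad f_{rr}=\beta .$$
By the implicit function theorem, $\vartheta^\circ$ is smooth, with derivative $h\mapsto(1,1)z^\top h/\beta$. This gives (1).

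Fix a regular reference point $\theta^*$. Let $\|\cdot\|$ be the norm given by the Hessian of $\eta\mapsto D(\theta^*\|\eta)$ at $\phi(\theta^*)$. The preceding formulas give
$$J(h):=\|\phi'h\|^2=I(h)-G(h). \tag{S1}$$

For the analysis, centre the coordinates of a box at $\theta^*$. Then apply a linear change $(s,t)\mapsto(T_1s+T_2t,T_3t)$ that makes $I(u)=|u|^2$. This changes norms and volume elements only by bounded factors, and $\phi$ still depends only on $t$. We have
$$J(t)\ge(1-\lambda)|t|^2,$$
with equality for some unit vector $e$.

Suppose the true parameter is $\theta=\theta(u)$, with $u=(s,t)$. Let $\bar Y$ be the vector of sample means after $n$ rounds, and put $Z=\sqrt n\,|\bar Y-\theta|$, so that $\mathbf E Z^2\le K/2$. For interior parameters $\eta,\eta'$,
$$\log\frac{p_\eta}{p_{\eta'}}=n\{D(\theta\|\eta')-D(\theta\|\eta)\}+n\langle\bar Y-\theta,\operatorname{logit}\eta-\operatorname{logit}\eta'\rangle. \tag{S2}$$

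The function $u'\mapsto D(\theta\|\theta(u'))$ is minimized at $u$, and $t'\mapsto D(\theta\|\phi(t'))$ is minimized at $t$. At the reference point their Hessians are $I$ and $J$. No curvature term enters the second Hessian, because the projected strata move along straight lines. Use Taylor's theorem, and bound the last term of (S2) by the arithmetic–geometric mean inequality. For each small $\varepsilon$ we obtain a neighbourhood $W$ of the origin such that, for $u,u'\in W$,
$$\Big|\log\frac{p_u}{p_{u'}}-\frac n2|u-u'|^2\Big|\le\varepsilon n|u-u'|^2+CZ^2, \tag{S3}$$
$$\Big|\log\frac{p_{\phi(t)}}{p_{\phi(t')}}-\frac n2J(t-t')\Big|\le\varepsilon n|t-t'|^2+CZ^2. \tag{S4}$$

Integrating over $|s'-s|\le n^{-1/2}$ and using (S3) gives, for large $n$ and $t'$ near the origin,
$$\log\frac{p_u}{q_{t'}}\le\frac d2\log n+\Big(\frac12+\varepsilon\Big)n|t-t'|^2+C(1+Z^2). \tag{S5}$$
If the whole box lies in $W$, comparison with a Gaussian integral over $s'\in\mathbb R^d$ also gives
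$$\log\frac{p_u}{q_{t'}}\ge\frac d2\log n+\Big(\frac12-\varepsilon\Big)n|t-t'|^2-C(1+Z^2). \tag{S6}$$

### S1.2 Proof of Theorem 2.1

**Part (a).** Let $\hat u_i$ maximize the likelihood over the box after $i$ rounds. In the next round use $S_{\theta_k(\hat u_i)}$ for $k\in A$, and the constant $1$ for other strata.

The function $\vartheta\mapsto\mathbf E_\vartheta\log S_{\vartheta'}$ is affine, lies below $g$, and equals $g$ at $\vartheta'$. It is therefore the tangent plane of $g$ at $\vartheta'$. The conditional regret of the next round is thus
$$\tfrac12G(\hat u_i-u)+O(|\hat u_i-u|^3).$$

When $\bar Y$ is near $\theta(u)$, the implicit function theorem makes $\hat u_i$ a smooth function of $\bar Y$. Its derivative at $\theta(u)$ is the $I$-orthogonal projection onto the tangent space. The complementary event has exponentially small probability, and the regret per round is bounded. The expected regret of the round is therefore $(\Lambda+o(1))/(2i)$. Summing over $i$ proves (a).

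**Part (b).** We first show that every block e-variable defines an estimate. For an e-variable $S$ for $\Theta_0$, put
$$\psi_S(\vartheta)=g(\vartheta)-\mathbf E_\vartheta\log S\ge0.$$

*Claim.* Given an interior $\vartheta^*\notin\Theta_0$ and $\varepsilon>0$, there is a closed disc $N$ about $\vartheta^*$ such that every $S$ has a point $\vartheta_S\in N$ with
$$\psi_S(\vartheta)\ge\frac{1-\varepsilon}2(\vartheta-\vartheta_S)^\top\nabla^2g(\vartheta^*)(\vartheta-\vartheta_S)\qquad(\vartheta\in N). \tag{S7}$$

We may assume $S>0$, since otherwise $\psi_S=\infty$. Let
$$\chi=\log\frac{S(0,0)S(1,1)}{S(0,1)S(1,0)},\qquad\text{so that}\qquad\nabla^2\psi_S=\nabla^2g-\chi\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$
The matrix $\nabla^2g(\vartheta^*)$ is positive definite. Hence there is $\kappa>0$ such that $|\chi|\le\kappa$ implies $\nabla^2\psi_S\succeq(1-\varepsilon)\nabla^2g(\vartheta^*)$ on every sufficiently small $N$. In this case (S7) holds with $\vartheta_S$ the minimizer of $\psi_S$ on $N$.

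If $|\chi|>\kappa$, put $f=S/S_\vartheta$. Since $S_\vartheta$ factorizes over the two outcomes, $|\log f|>\kappa/4$ at some outcome. Also $\mathbf E_\vartheta f=\mathbf E_{\vartheta^\circ}S\le1$, so
$$\psi_S(\vartheta)\ge\mathbf E_\vartheta[f-1-\log f].$$
Near $\vartheta^*$ this exceeds a positive constant depending only on $\kappa$ and $\vartheta^*$. For small $N$, (S7) then holds with $\vartheta_S=\vartheta^*$. This proves the claim.

Suppose (b) fails. Then there are $\gamma>0$, $n_0$ and a set $B$ of positive measure on which
$$\mathrm{Reg}_n(F,u)\le\tfrac12(\Lambda(u)-\gamma)\log n\qquad(n\ge n_0). \tag{S8}$$
Take a Lebesgue density point $u^*\in B$ and a small ball $U$ about it. Write $\theta_A=(\theta_k)_{k\in A}$, and let $|\cdot|_*$ be the norm given by the matrices $\nabla^2g(\theta_k(u^*))$, $k\in A$.

Blocks from strata outside $A$ have nonpositive expected log-growth. Applying (S7) to the other factors in round $i$ gives statistics $\hat\theta_i$, depending only on the first $i$ rounds, such that
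$$\mathrm{Reg}_n(F,u)\ge\frac{1-\varepsilon}2\sum_{i\le n}\mathbf E_u|\theta_A(u)-\hat\theta_i|_*^2\qquad(u\in U). \tag{S9}$$

Let $\mu$ be the uniform distribution on $U$, used as a prior. We apply the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). At every interior $u$, the posterior of $\sqrt i(u'-u)$ is within $o_P(1)$ in total variation of a normal law with a tight random centre and covariance $I(u)^{-1}$. By Anderson's lemma (ibid., Lemma 8.5), shifting a centred normal cannot decrease an expected truncated quadratic loss. Linearizing $\theta_A$ and applying Fatou's lemma gives, for each $T<\infty$,
$$\liminf_i\int\mathbf E_u\min\{i|\theta_A(u)-\hat\theta_i|_*^2,T\}\,d\mu\ge\int\mathbf E\min\{|\theta_A'(u)\xi_u|_*^2,T\}\,d\mu,$$
where $\xi_u\sim N(0,I(u)^{-1})$.

For $T$ large and then $U$ small, the right side is at least $\Lambda(u^*)-\varepsilon$. We may also arrange that $\mu(U\setminus B)\le\varepsilon/T$ and that $\Lambda\le\Lambda(u^*)+\varepsilon$ on $U$. Then (S9) yields
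$$\int_B\mathrm{Reg}_n(F,u)\,d\mu\ge\tfrac12(1-\varepsilon)(\Lambda(u^*)-2\varepsilon-o(1))\log n.$$
For small $\varepsilon$ this contradicts (S8). ∎

### S1.3 Proof of Theorem 2.2(a) and (c)

Take the true parameter as the reference point $u=0$. Put $L=p_0/p_{\phi(0)}$, so that $\mathbf E\log L=n\sum_{k\in A}g(\theta_k)$. For $\eta\in\mathcal H_A$, define
$$X_\eta=\log L-\frac d2\log n-\log\frac{\int_{U_2}q_t\,\pi_\eta(dt)}{p_\eta}.$$
We show that, for large $n$ and on the event $Z\le n^{1/4}$,
$$\sup_\eta X_\eta\le(\lambda+O(\varepsilon))\ell+C(1+Z^2). \tag{S10}$$

Write $y=\eta-\phi(0)$ and $x=\sqrt n\|y\|$. The definition of $t_\eta$ gives $\Delta_\eta\le|y|$ and $|\phi(t_\eta)-\phi(0)|\le2|y|$. Since $\phi$ is an embedding of a compact ball, $|t_\eta|\le C\|y\|$.

**The denominator.** The point $\phi(0)$ minimizes $D(\theta\|\cdot)$ over the convex set $\mathcal H_A$, so the derivative in direction $y$ is nonnegative. By (S2), for sufficiently small $r_0=r_0(\varepsilon)>0$,
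$$\log\frac{p_{\phi(0)}}{p_\eta}\ge\Big(\frac12-\varepsilon\Big)x^2-CZ^2\qquad(\|y\|\le r_0). \tag{S11}$$
The left side is convex in $\eta$ and vanishes at $y=0$. For large $n$ and $Z\le n^{1/4}$, it is therefore at least $nr_0^2/4$ whenever $\|y\|>r_0$.

**The numerator.** Let $N_n=\{t:|t|\le n^{-1/2}\}$. By (S5),
$$X_\eta\le-\log\pi_\eta(N_n)-\log\frac{p_{\phi(0)}}{p_\eta}+C(1+Z^2). \tag{S12}$$
For $r>0$, integrating the density of $\nu(t_\eta,r)$ over $|t|\le\min\{r,n^{-1/2}\}$ shows that
$$\nu(t_\eta,r)(N_n)\ge C^{-1}(1+r\sqrt n)^{-d'}(1+|t_\eta|/r)^{-d'-1}. \tag{S13}$$
Choose $j$ with $2^{-j}$ within a factor $2$ of $n^{-1/2}$. Then $-\log c_j=(1+o(1))\ell$, so
$$-\log\pi_\eta(N_n)\le(1+\varepsilon)\ell+(d'+1)\log(1+x)+C. \tag{S14}$$

We distinguish three cases.

*Case 1: $\|y\|>r_0$.* Since $x=O(\sqrt n)$, (S12) and (S14) give $X_\eta\le-nr_0^2/4+O(\log n)+CZ^2$. This implies the bound in (S10).

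*Case 2: $\|y\|\le r_0$ and $\Delta_\eta>\varepsilon\|y\|$.* Using (S13) with $r=\Delta_\eta$ gives $-\log\pi_\eta(N_n)\le d'\log(1+x)+C$. By (S11) and (S12), $X_\eta\le C(1+Z^2)$.

*Case 3: $\|y\|\le r_0$ and $\Delta_\eta\le\varepsilon\|y\|$.* Put $h=n|t_\eta|^2/2$. Here $\|\phi(t_\eta)-\phi(0)\|\le(1+O(\varepsilon))\|y\|$, while $\|\phi(t)-\phi(0)\|^2=J(t)+O(|t|^3)$. For $r_0$ small, it follows that
$$x^2/2\ge(1-\lambda-O(\varepsilon))h.$$
We have two bounds on the numerator: (S14), and (S5) applied to the point mass at $t_\eta$. Take the better one, apply (S11), and use $(d'+1)\log(1+x)\le\varepsilon x^2+C$. This gives
$$X_\eta\le(1+2\varepsilon)\min\{h,\ell\}-(1-\lambda-O(\varepsilon))h+C(1+Z^2).$$
Since $\lambda<1$, for small $\varepsilon$ the first two terms sum to at most $(\lambda+O(\varepsilon))\ell$. This completes the proof of (S10).

For all data, $L\le e^{Cn}$, and the point mass in $\pi_\eta$ gives $F_n^U\ge e^{-Cn}$. Hoeffding's inequality gives $P(Z>n^{1/4})\le4Ke^{-\sqrt n/K}$. Hence
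$$\mathbf E\Big(\log\frac L{F^U_n}-\frac d2\log n-(\lambda+O(\varepsilon))\ell\Big)_+\le C. \tag{S15}$$
As $\varepsilon$ is arbitrary, (a) follows.

For (c), replace $\pi_\eta$ by $\nu(t_\eta,n^{-1/2})$. Then (S14) holds without the term in $\ell$. Now (S11), its extension to $\|y\|>r_0$, and (S12) give $\sup_\eta X_\eta\le C(1+Z^2)$ on $Z\le n^{1/4}$. This prior gives $U_2$ mass bounded away from zero, so the complementary event is handled as before. ∎

### S1.4 Proof of Theorem 2.2(b)

Suppose the assertion fails. Then there are a real number $c$, an integer $n_0$ and a set $B$ of positive measure on which $\lambda(u)>c$ and
$$\mathrm{Reg}_n(F,u)\le\frac d2\log n+c\ell_n\qquad(n\ge n_0).$$
Take a density point of $B$ belonging to $B$ as the reference point, and write $\lambda$ for its eigenvalue. We will take $\varepsilon$ small in terms of $c$ and $\lambda$ only.

Choose a box $U\subset W$ about the origin in the coordinates of Section S1.1, and let $\mu$ be uniform on $U$. Replace $B$ by its intersection with the concentric box of half the size. We still have $\mu(B)>0$.

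**Step 1: a family of e-processes.** Define
$$R_n(t)=F_n\,p_{\phi(t)}/q_t.$$
Under the mixture with likelihood $q_t$, the expectation of $R_\tau(t)$ equals $\mathbf E_{\phi(t)}F_\tau\le1$. Writing $u=(s,t)$, we obtain for every $T>0$
$$\int\mathbf E_uR_n(t)\,d\mu\le1,\qquad\int P_u\big(R_n(t)\ge T\text{ for some }n\big)\,d\mu\le\frac1T. \tag{S16}$$

**Step 2: $R_n$ is often not very small at the truth.** For $u\in B$, (S6) gives
$$\mathbf E_u[-\log R_n(t)]=\mathrm{Reg}_n(F,u)-\mathbf E_u\log\frac{p_u}{q_t}\le c\ell_n+C.$$
By (S16) and $(\log R)_+\le R$, it follows that
$$\int_B\mathbf E_u(-\log R_n(t))_+\,d\mu\le\mu(B)c\ell_n+C.$$
This forces $c\ge0$. Choose $c'$ and $\gamma<1$ with $c<c'<\gamma\lambda$, and take $\varepsilon$ so small that
$$(\lambda-4\varepsilon)\gamma>c',\qquad(1+2\varepsilon)\gamma<1 .$$
By Markov's inequality, for large $n$,
$$\int_BP_u\big(\log R_n(t)\ge-c'\ell_n\big)\,d\mu\ge\zeta:=\tfrac12\mu(B)(1-c/c')>0. \tag{S17}$$

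**Step 3: $R_n$ is then large at a nearby point.** Put
$$n_i=i!,\qquad h_i=e\sqrt{2\gamma\log i/n_i},$$
where $e$ is the unit vector with $J(e)=1-\lambda$. Then $\ell_{n_i}\sim\log i$. For $u=(s,t)\in B$, let $u^i=(s,t-h_i)$, which lies in $U$ for large $i$.

At round $n_i$, the event $\mathcal G_i=\{Z^2\le\sqrt{\log i}\}$ has $P_u$-probability $1-o(1)$, uniformly in $u$. On this event, (S4)–(S6) give
$$\log\frac{R_{n_i}(t-h_i)}{R_{n_i}(t)}=\log\frac{q_t}{q_{t-h_i}}-\log\frac{p_{\phi(t)}}{p_{\phi(t-h_i)}}\ge\big((\lambda-4\varepsilon)\gamma-o(1)\big)\log i. \tag{S18}$$
On the same event, (S3) gives $p_u/p_{u^i}\le i$ for large $i$.

Let $\tau(t)$ be the first round at which $R_n(t)\ge2/\zeta$. By (S17) and (S18),
$$\int_BP_u\big(\tau(t-h_i)\le n_i,\ \mathcal G_i\big)\,d\mu\ge\zeta-o(1).$$

**Step 4: summing over time scales.** Over the first $n_{i-1}$ rounds, the divergence between $P_u$ and $P_{u^i}$ is $O(n_{i-1}|h_i|^2)=O(\log i/i)$. Pinsker's inequality, translation invariance of Lebesgue measure and (S16) therefore give
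$$\int_BP_u\big(\tau(t-h_i)\le n_{i-1}\big)\,d\mu\le\zeta/2+o(1).$$
Subtract this from the previous display. Change measure from $P_u$ to $P_{u^i}$ on $\mathcal G_i$, and translate the variable of integration again. We obtain
$$\int_UP_u\big(n_{i-1}<\tau(t)\le n_i\big)\,d\mu\ge\frac{\zeta/2-o(1)}i.$$
The left sides sum to at most $1$, while the right sides have a divergent sum. This is a contradiction. ∎

### S1.5 Proof of Theorem 3.1

Let $L_k$ be the product of $S_{\theta_k}$ over the blocks of stratum $k$. A minimum of e-processes for the $\mathcal H_{\{k\}}$ is an e-process for $\mathcal H_{\min}$.

**Part (a).** For each $l$, let $F^l$ be the average of two processes for $\mathcal H_{\{l\}}$. The first is the one supplied by the relevant upper bound in Section 2. The second is a mixture, with positive weights, of the products of $S_\vartheta$ in stratum $l$ over rational interior points $\vartheta\notin\Theta_0$. Put $F=\min_lF^l$.

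For $l\ne k$, some rational $\vartheta$ has $\mathbf E_{\theta_l}\log S_\vartheta>g(\theta_k)$. Hoeffding's inequality then gives $\mathbf E(\log L_k-\log F_n^l)_+=O(1)$. Moreover,
$$\mathbf E(\log F_n^k-\log L_k)_+\le\mathbf E[F_n^k/L_k]\le1.$$
Therefore
$$ng(\theta_k)-\mathbf E\log F_n\le\sum_l\mathbf E(\log L_k-\log F_n^l)_+\le\mathrm{Reg}_n(F^k,\theta)+O(1),$$
where the regret on the right is that for $A=\{k\}$.

The same argument with $F^l=L_l$ gives $\mathrm{GRO}_n\ge ng(\theta_k)-O(1)$. The inclusion $\mathcal H_{\{k\}}\subset\mathcal H_{\min}$ gives $\mathrm{GRO}_n\le ng(\theta_k)$. This proves the formula for $\mathrm{GRO}_n$ and the upper bounds.

The lower bounds transfer because an e-process for $\mathcal H_{\min}$ is one for $\mathcal H_{\{k\}}$, and a minimum of test martingales is at most its $k$th member.

**Part (b).** Let $\phi_k$ be the projection for $A=\{k\}$, and put $\bar p_\theta=K^{-1}\sum_kp_{\phi_k(\theta)}$. Then
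$$\min_kL_k\le p_\theta/\bar p_\theta\le K\min_kL_k.$$
Every e-variable $S$ for $\mathcal H_{\min}$ satisfies $\mathbf E_\theta[S\bar p_\theta/p_\theta]\le1$, and $\min_kL_k$ is itself such an e-variable. Jensen's inequality gives
$$\mathbf E\log\min_kL_k\le\mathrm{GRO}_n\le\mathbf E\log\frac{p_\theta}{\bar p_\theta}\le\mathbf E\log\min_kL_k+\log K. \tag{S19}$$
The $\log L_k$ are independent sums of bounded i.i.d. variables. The expansion of $\mathrm{GRO}_n$ follows from the central limit theorem, with uniform integrability supplied by second moments.

Under EQUAL and $A=\{k\}$, the eigenvalues are $1/K$ and $\rho/K$. Thus $d=0$ and $\lambda=1/K$, and the form $J$ is the same for every $k$. Let $F^k$ be the e-process of Theorem 2.2(a). We have
$$\log\min_kL_k-\log\min_kF^k_n\le\max_k\log(L_k/F^k_n).$$
Applying (S15) for each $k$, and then (S19), proves the upper bound.

For the lower bound, repeat Section S1.4 with $\bar p_{\theta(t)}$ in place of $p_{\phi(t)}$. Three steps are affected.

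1. Inequalities (S16) still hold, because $\bar p_{\theta(t)}$ is a mixture of null likelihoods.
2. The identity in Step 2 holds up to an additive $\log K$, by (S19).
3. In (S18) we use
$$\log\frac{\bar p_{\theta(t)}}{\bar p_{\theta(t')}}\le\max_k\log\frac{p_{\phi_k(t)}}{p_{\phi_k(t')}},$$
and (S4) bounds every term on the right with the same $J$.

The rest of the argument is unchanged and gives the constant $1/K$. ∎
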